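# A short proof of the convergence rates of the general regularisation scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The general regularisation scheme provides kernel estimators of regression functions, density ratios and conditional densities. We give a short proof of the convergence rates that Germain (2026) established for these estimators. One application of the mean value theorem transfers the source condition to the sample operator, for every smoothness exponent, without operator monotonicity or the Cordes inequality. The proof also improves the dependence on the confidence level and removes the condition linking that level to the sample size.

## 1. Introduction

This paper concerns the error analysis of spectral regularisation in reproducing kernel Hilbert spaces (RKHS). The general regularisation scheme (GRS) comes from the theory of inverse problems (see e.g. Engl et al., 1996) and was brought to regression by De Vito et al. (2005) and Bauer et al. (2007). Rates that exploit the capacity of the hypothesis space were obtained by Rastogi & Sampath (2017) and Blanchard & Mücke (2018). The scheme has also been used to estimate scores (Zhou et al., 2020) and density ratios (Nguyen et al., 2024). Germain (2026) formulated an abstract framework that includes conditional density estimation (CDE). Theorem 2.4 of that paper gives convergence rates in this framework, in the RKHS norm and in $L^2$.

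The main difficulty in this theorem is that smoothness is measured with a population operator $\mathcal L$, whereas the regulariser acts on a sample operator $\hat{\mathcal L}$ that need not commute with it. The usual solution, that of Bauer et al. (2007) and Germain (2026), is to bound $\mathcal L^r-\hat{\mathcal L}^r$. This takes a perturbation theorem for operator monotone functions when $r\le1$, and a different inequality when $r>1$. For the $L^2$ bound, Germain (2026) refers to the further argument of Bauer et al. (2007).

The work closest to ours is Gupta & Sivananthan (2025). They insert a negative power $(\hat{\mathcal L}+\lambda I)^{-\nu}$ and split $\nu$ into its integer and fractional parts. A telescoping resolvent identity handles the integer part. The Cordes inequality and a Neumann series handle the fractional part, under a lower bound on the sample size. Their analysis also yields capacity-dependent rates, which we do not pursue.

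We borrow the negative power from Gupta & Sivananthan (2025), but we do not split it. The function $\sigma\mapsto(\sigma+\lambda)^{-r}$ has Lipschitz constant $r\lambda^{-r-1}$ on $[0,\infty)$ for every $r\ge0$. With the prescribed $\lambda$, the sampling error is of order exactly $\lambda^{r+1}$. The two factors cancel, so the crudest Lipschitz estimate suffices.

The other ingredients are standard, and we include their proofs. The passage from scalar to Hilbert–Schmidt Lipschitz bounds is classical (see Birman & Solomyak, 2003). We use the elementary argument credited to A. Maurer in De Vito et al. (2014, Lemma 7 of the arXiv version). Bounding a vector average by its second moment and bounded differences is a textbook method (see e.g. Shawe-Taylor & Cristianini, 2004). The decomposition of the error into two terms is that of Bauer et al. (2007). Beyond basic Hilbert space theory, including the spectral theorem, the only result we quote is McDiarmid's inequality.

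Section 2 sets out the framework and states two lemmas and the theorem. Section 3 specialises the theorem to CDE, and Appendix A contains the proofs.

Our contributions are (i) a single argument covering all exponents, both norms and both sampling designs, and (ii) bounds that hold at every confidence level, with explicit constants and smaller powers of the logarithm.

## 2. The general regularisation scheme

### 2.1. The framework

We work in the setting of Germain (2026). Let $V$ and $Z$ be random vectors in closed Euclidean sets $\mathcal V$ and $\mathcal Z$, and let $f_*:\mathcal Z\to\mathbb R$ be the target. The data are an i.i.d. sample $(v_i)_{i=1}^n$ of $V$ and points $(z_i)_{i=1}^{n_z}$ obtained in one of two ways.

- **(S1)** The $z_i$ form an i.i.d. sample of $Z$ of size $n_z=m$.
- **(S2)** $Z=(X,U)$ has independent components, and the $z_i$ are the $n_z=nm$ pairs $(x_i,u_j)$ formed from two independent i.i.d. samples $(x_i)_{i=1}^n$ of $X$ and $(u_j)_{j=1}^m$ of $U$.

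The independence in (S2) is implicit in Germain (2026), where the proof of Lemma 2.3 uses it. The dependence between $(v_i)$ and $(z_i)$ is arbitrary.

Let $\mathcal H$ be an RKHS on $\mathcal Z$ with kernel $k$. We write $\|\cdot\|_Z$ for the norm of $L^2(Z)$, and $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms on $\mathcal H$. The assumptions are as follows.

- **(A1)** $f_*\in L^2(Z)$.
- **(A2)** $\mathcal H\subset L^2(Z)$ is separable and $k\le\kappa^2$.
- **(A3)** A linear operator $\mathcal T:L^2(Z)\to L^1(V)$ satisfies $\mathbb E[f(Z)f_*(Z)]=\mathbb E[\mathcal Tf(V)]$ for every $f\in L^2(Z)$.
- **(A4)** The function $\mathcal T_2k(z,v):=\mathcal T[k(z,\cdot)](v)$ satisfies $\|\mathcal T_2k(\cdot,v)\|_{\mathcal H}\le C$ for every $v\in\mathcal V$.

The operator $\zeta_z:f\mapsto f(z)k(\cdot,z)$ is positive and has rank at most one, with $\|\zeta_z\|_{\rm HS}=k(z,z)\le\kappa^2$. Set
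$$
\mathcal L=\mathbb E[\zeta_Z],\qquad \hat{\mathcal L}=\frac1{n_z}\sum_{i=1}^{n_z}\zeta_{z_i},\qquad b=\mathbb E[\mathcal T_2k(\cdot,V)],\qquad \hat b=\frac1n\sum_{i=1}^n\mathcal T_2k(\cdot,v_i).
$$
Then $\mathcal L$ and $\hat{\mathcal L}$ are positive self-adjoint Hilbert–Schmidt operators with spectra in $[0,\kappa^2]$, and
$$
\|f\|_Z^2=\langle\mathcal Lf,f\rangle_{\mathcal H}\qquad(f\in\mathcal H).\tag{1}
$$

Let $f_{\mathcal H}$ be the minimiser of $\|f-f_*\|_Z$ over $\mathcal H$ with least norm. Its existence is part of (A5) below. The residual $f_{\mathcal H}-f_*$ is orthogonal in $L^2(Z)$ to each $k(z,\cdot)$, so (A3) gives
$$
\mathcal Lf_{\mathcal H}(z)=\mathbb E[k(z,Z)f_*(Z)]=b(z).\tag{2}
$$

### 2.2. Regularisation

A regulariser is a family $g_\lambda:[0,\kappa^2]\to\mathbb R$, indexed by $\lambda\in(0,\kappa^2)$, for which there are constants $B,D,\gamma$ such that
$$
|\sigma g_\lambda(\sigma)|\le D,\qquad|g_\lambda(\sigma)|\le B/\lambda,\qquad|\rho_\lambda(\sigma)|\le\gamma,
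$$
where $\rho_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$. Its qualification $\bar r$ is the largest $\nu>0$ for which
$$
\sigma^\nu|\rho_\lambda(\sigma)|\le\gamma_\nu\lambda^\nu\tag{3}
$$
holds with a constant $\gamma_\nu$ independent of $\sigma$ and $\lambda$. We set $\bar r=\infty$ if every $\nu$ is admissible. Taking weighted geometric means with $|\rho_\lambda|\le\gamma$ shows that (3) holds for every finite $\nu\in[0,\bar r]$.

Functions of an operator are defined on an orthonormal basis of eigenvectors. The GRS estimator is
$$
\hat f_\lambda=g_\lambda(\hat{\mathcal L})\hat b.
$$

We read the inequalities above on the closed interval $[0,\kappa^2]$. At $\sigma=0$ this only asks that $|g_\lambda(0)|\le B/\lambda$. That is automatic if $g_\lambda$ is continuous at $0$, or if $g_\lambda(\hat{\mathcal L})$ is defined to vanish on the null space of $\hat{\mathcal L}$. Germain (2026) uses the same convention through the bound $\|g_\lambda(\hat{\mathcal L})\|\le B/\lambda$.

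Since $\sigma+\lambda\le2\max(\sigma,\lambda)$, we have, for finite $\nu\in[0,\bar r]$,
$$
(\sigma+\lambda)|g_\lambda(\sigma)|\le B+D,\qquad(\sigma+\lambda)^\nu|\rho_\lambda(\sigma)|\le c_\nu\lambda^\nu,\tag{4}
$$
where $c_\nu=2^\nu\max(\gamma,\gamma_\nu)$. We use nothing else about the regulariser. In particular, it may be discontinuous.

### 2.3. Asymptotic properties

The smoothness of $f_{\mathcal H}$ is described by a Hölder source condition.

- **(A5)** $f_{\mathcal H}=\mathcal L^rw$ for some $r\ge0$ and $w\in\mathcal H$.

Throughout, we write
$$
\epsilon=\frac1{\sqrt n}+\frac1{\sqrt m}.
$$
The theorem rests on two elementary lemmas, both proved in Appendix A.

**Lemma 2.1.** *Let $(a_i)_{i=1}^n$ and $(a'_j)_{j=1}^m$ be two independent i.i.d. samples. Let $\xi$ be a measurable map into a separable Hilbert space with $\|\xi\|\le M$. For every $\ell\ge1$, with probability at least $1-e^{-\ell}$,*
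$$
\bigg\|\frac1{nm}\sum_{i,j}\xi(a_i,a'_j)-\mathbb E[\xi(a_1,a'_1)]\bigg\|\le3M\epsilon\sqrt\ell .
$$

**Lemma 2.2.** *Let $A$ and $A'$ be positive self-adjoint Hilbert–Schmidt operators on $\mathcal H$. If $\psi:[0,\infty)\to\mathbb R$ is Lipschitz with constant $\Lambda$, then*
$$
\|\psi(A)-\psi(A')\|\le\Lambda\|A-A'\|_{\rm HS}.
$$

**Theorem 2.3.** *Assume (A1)–(A5), in either Setting (S1) or Setting (S2). Let $g_\lambda$ have qualification $\bar r$, and take $\lambda=\epsilon^{1/(r+1)}$, understood to lie in the range where $g_\lambda$ is defined. For every $\eta\in(0,1)$, the following hold together with probability at least $1-\eta$. If $r\le\bar r$, then*
$$
\|\hat f_\lambda-f_{\mathcal H}\|_{\mathcal H}\le C_1\,\epsilon^{\frac r{r+1}}\Big(\log\frac4\eta\Big)^{1/2}.
$$
*If $r\le\bar r-1/2$, then*
$$
\|\hat f_\lambda-f_{\mathcal H}\|_Z\le C_2\,\epsilon^{\frac{2r+1}{2r+2}}\Big(\log\frac4\eta\Big)^{3/4}.
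$$
*The constants are independent of $n$, $m$ and $\eta$. One can take $C_1=K_0$ and $C_2=(K_{1/2}^2+6\kappa^2K_0^2)^{1/2}$, where*
$$
K_s=3(B+D)\big(C+\kappa^2\|f_{\mathcal H}\|_{\mathcal H}\big)+c_{r+s}\big(\|w\|_{\mathcal H}+3r\kappa^2\|f_{\mathcal H}\|_{\mathcal H}\big).
$$

**Remark 2.4.** Since $\log(4/\eta)>1$, both logarithmic factors are at most $\log(4/\eta)$. Theorem 2.3 therefore implies Theorem 2.4 of Germain (2026), including the endpoints $r=\bar r$ and $r=\bar r-1/2$. The hypothesis $\lambda^{-r}>6\kappa^2\log(4/\eta)$ made there is not needed.

## 3. Conditional density estimation

We recall how Germain (2026) places CDE in this framework. Let $V=(X,Y)$, and let $U$ be independent of $V$, with a bounded density $q_U$ whose support is $\mathcal U$. Take $Z=(X,U)$ and $f_*(x,y)=q_{Y|X=x}(y)$ for $y\in\mathcal U$. Suppose that (A1) and (A2) hold. For $f\in L^2(Z)$,
$$
\mathbb E[f(Z)f_*(Z)]=\mathbb E\int_{\mathcal U}f(X,y)\,q_U(y)\,q_{Y|X}(y)\,dy=\mathbb E[f(X,Y)q_U(Y)],
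$$
where $fq_U$ is extended by zero for $y\notin\mathcal U$. Hence (A3) and (A4) hold with $\mathcal Tf(x,y)=f(x,y)q_U(y)$ and $C=\kappa\|q_U\|_\infty$.

Pairing the $n$ observed covariates with $m$ independent draws of $U$ gives Setting (S2). The covariates enter both $\hat b$ and $\hat{\mathcal L}$, which Theorem 2.3 allows. Under (A5) and for $m\ge n$, the error is thus of order $n^{-r/(2r+2)}$ in $\mathcal H$ when $r\le\bar r$. It is of order $n^{-(2r+1)/(4r+4)}$ in $L^2(Z)$ when $r\le\bar r-1/2$.

## 4. Conclusion

The capacity-independent rates of GRS follow from a Lipschitz bound for $(\sigma+\lambda)^{-r}$. This bound turns the source condition for $\mathcal L$ into one for $\hat{\mathcal L}+\lambda I$. The error is then expressed through functions of $\hat{\mathcal L}$ alone, and scalar inequalities control it for all exponents at once.

## A. Proofs

We use the inequality of McDiarmid (1989) in the following form. Let $S$ be a real measurable function of finitely many independent variables, and suppose that changing the $i$-th variable alone changes $S$ by at most $d_i$. Then, for every $t>0$,
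$$
\mathbb P[S>\mathbb E[S]+t]\le\exp\Big(-2t^2\big/\sum\nolimits_id_i^2\Big).
$$

**Proof of Lemma 2.1.** Let $S$ be the norm to be bounded, and set $\xi_{ij}=\xi(a_i,a'_j)-\mathbb E[\xi(a_1,a'_1)]$. We have $\mathbb E\|\xi_{ij}\|^2\le M^2$, so $\mathbb E\langle\xi_{ij},\xi_{i'j'}\rangle\le M^2$. By independence, this expectation vanishes unless $i=i'$ or $j=j'$. At most $nm^2+n^2m$ terms remain, and therefore
$$
\mathbb E[S]^2\le\mathbb E[S^2]\le M^2(1/n+1/m)\le M^2\epsilon^2.
$$
Changing one $a_i$ moves $S$ by at most $2M/n$, and changing one $a'_j$ moves it by at most $2M/m$. Thus $\sum d_i^2\le4M^2\epsilon^2$. McDiarmid's inequality gives $S\le M\epsilon(1+\sqrt{2\ell})\le3M\epsilon\sqrt\ell$ with probability at least $1-e^{-\ell}$. ∎

**Proof of Lemma 2.2.** Choose orthonormal bases $(e_i)$ and $(e'_j)$ of $\mathcal H$ with $Ae_i=\sigma_ie_i$ and $A'e'_j=\sigma'_je'_j$. Then
$$
\begin{aligned}
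|\langle(\psi(A)-\psi(A'))e_i,e'_j\rangle_{\mathcal H}|&=|\psi(\sigma_i)-\psi(\sigma'_j)|\,|\langle e_i,e'_j\rangle_{\mathcal H}|\\
&\le\Lambda|\sigma_i-\sigma'_j|\,|\langle e_i,e'_j\rangle_{\mathcal H}|=\Lambda|\langle(A-A')e_i,e'_j\rangle_{\mathcal H}|.
\end{aligned}
$$
Square, sum over $i$ and $j$, and use $\|\cdot\|\le\|\cdot\|_{\rm HS}$. ∎

**Proof of Theorem 2.3.** Write
$$
\ell=\log(4/\eta)>1,\qquad R=\hat{\mathcal L}+\lambda I,\qquad h=\hat f_\lambda-f_{\mathcal H},
$$
and recall that $\epsilon=\lambda^{r+1}$.

*Sampling error.* We apply Lemma 2.1 twice. For $\hat b$, take $\xi(v,\cdot)=\mathcal T_2k(\cdot,v)$. For $\hat{\mathcal L}$, work in the space of Hilbert–Schmidt operators and take $\xi(\cdot,z)=\zeta_z$ under (S1), or $\xi(x,u)=\zeta_{(x,u)}$ under (S2). When $\xi$ ignores an argument, the corresponding sample is taken to be constant. By a union bound, with probability at least $1-2e^{-\ell}\ge1-\eta$,
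$$
\|\hat b-b\|_{\mathcal H}\le3C\lambda^{r+1}\sqrt\ell,\qquad\|\hat{\mathcal L}-\mathcal L\|_{\rm HS}\le3\kappa^2\lambda^{r+1}\sqrt\ell.\tag{5}
$$
We work on this event from now on. As $b=\mathcal Lf_{\mathcal H}$ by (2),
$$
\|\hat b-\hat{\mathcal L}f_{\mathcal H}\|_{\mathcal H}\le3\big(C+\kappa^2\|f_{\mathcal H}\|_{\mathcal H}\big)\lambda^{r+1}\sqrt\ell.\tag{6}
$$

*Transfer of the source condition.* The function $\psi(\sigma)=(\sigma+\lambda)^{-r}$ satisfies $|\psi'|\le r\lambda^{-r-1}$ and $\sigma^r\psi(\sigma)\le1$ on $[0,\infty)$. Since $R^{-r}=\psi(\hat{\mathcal L})$, Assumption (A5), Lemma 2.2 and (5) give
$$
\begin{aligned}
\|R^{-r}f_{\mathcal H}\|_{\mathcal H}&\le\|\psi(\mathcal L)\mathcal L^rw\|_{\mathcal H}+r\lambda^{-r-1}\|\hat{\mathcal L}-\mathcal L\|_{\rm HS}\|f_{\mathcal H}\|_{\mathcal H}\\
&\le\big(\|w\|_{\mathcal H}+3r\kappa^2\|f_{\mathcal H}\|_{\mathcal H}\big)\sqrt\ell.
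\end{aligned}\tag{7}
$$

*The two bounds.* Let $s\in\{0,1/2\}$ satisfy $r+s\le\bar r$. By the definitions of $\hat f_\lambda$ and $\rho_\lambda$, and because functions of $\hat{\mathcal L}$ commute,
$$
R^sh=R^sg_\lambda(\hat{\mathcal L})\,(\hat b-\hat{\mathcal L}f_{\mathcal H})-R^{r+s}\rho_\lambda(\hat{\mathcal L})\,R^{-r}f_{\mathcal H}.
$$
By (4), we have $\|R^sg_\lambda(\hat{\mathcal L})\|\le(B+D)\lambda^{s-1}$ and $\|R^{r+s}\rho_\lambda(\hat{\mathcal L})\|\le c_{r+s}\lambda^{r+s}$. With (6) and (7), this yields
$$
\|R^sh\|_{\mathcal H}\le K_s\lambda^{r+s}\sqrt\ell.\tag{8}
$$
The case $s=0$ is the first bound of the theorem.

If $r\le\bar r-1/2$, then (8) holds for both values of $s$. Using (1), the inequality $\hat{\mathcal L}\le R$, and (5), we obtain
$$
\begin{aligned}
\|h\|_Z^2&\le\|R^{1/2}h\|_{\mathcal H}^2+\|\mathcal L-\hat{\mathcal L}\|\,\|h\|_{\mathcal H}^2\\
&\le\big(K_{1/2}^2+3\kappa^2K_0^2\lambda^r\big)\lambda^{2r+1}\ell^{3/2}.
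\end{aligned}
$$
Finally, $\epsilon\le2$ implies $\lambda^r=\epsilon^{r/(r+1)}\le2$. Taking square roots gives the second bound. ∎
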